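\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\QS}{\mathrm{QS}}

\title{Approximating discretized normal distributions via Gaussian symmetry:\\ optimal rates and the role of $f$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetry models for ordinal contingency tables are often justified by an underlying normal distribution. This study determines how accurate that justification is as the number $r$ of categories grows, measuring lack of fit by Kullback--Leibler (KL) divergence. For every non-exchangeable normal law, categories of equal width $h$ over a sufficiently wide range give the Gaussian symmetry model a lack of fit of exact order $h^8$. For three or more variables and covariance matrices outside an explicit null set, the optimum over all scores and all sufficiently fine partitions has order $(\log r)^4/r^8$. Under the same conditions, the lack of fit stays bounded away from zero for every other $f$-divergence version of the model. For two variables with equal variances, unequal means and positive correlation, the optimal order is $(\log r)^6/r^{12}$. Finally, for three or more variables, a positive smooth latent density with nondegenerate asymmetry must be normal if equal widths and equally spaced scores give a lack of fit of $o(h^4)$.
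\end{abstract}

\section{Introduction}
Complete symmetry of a contingency table means that its classification variables are exchangeable. When it fails for ordinal data, a natural explanation is that the responses are grouped versions of continuous variables whose means, variances or correlations differ. A whole family of asymmetry models has been built on this explanation.

\citet{agresti1983} introduced the \textit{linear diagonals-parameter symmetry} (LS) model and related it to a bivariate normal distribution with equal variances. \citet{tomizawa1991} allowed unequal variances, and \citet{yamamoto2007} treated multi-way tables with unequal correlations. Building on \citet{kateri1997} and \citet{kateri2007}, \citet{okahara2024} embedded these models in the \textit{Gaussian symmetry} (GS$[f]$) family, indexed by an $f$-divergence. From simulations with four categories, they concluded that the family fits discretized normal data well for each of three divergences.

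The link with normality rests on such simulations and on the fact that the normal log-density is quadratic. Cell probabilities, however, are integrals of the density, and their logarithms are not quadratic. Related approximations for association models were studied by \citet{goodman1981} and \citet{becker1989}, and expansions for equally grouped data go back to \citet{sheppard1898}. To our knowledge, it is not known how closely the asymmetry models can fit a discretized normal law, which cut points and scores are best, or whether the choice of $f$ and the normality of the latent law matter.

This study answers these questions as the categories are refined, for generic normal laws in three or more dimensions and for Agresti's bivariate setting with positive correlation. The upper bounds come from a Sheppard-type expansion. The main work is a matching lower bound that holds for all scores and all sufficiently fine partitions, however irregular. We also show that the KL-divergence is the only $f$-divergence compatible with a generic normal law, and that an unusually good fit characterizes normality under a nondegeneracy condition.

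Section \ref{sec:pre} fixes the notation and the models. Section \ref{sec:rates} gives the rates of approximation. Section \ref{sec:roles} treats the choice of $f$, the role of normality and the test statistics. Section \ref{sec:example} examines a published simulation setting, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix B.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $X=(X_1,\dots,X_T)$ be a latent vector, with $T\ge2$ fixed. Unless stated otherwise, $X$ has the $N(\mu,\Sigma)$ density $\varphi$. We write
\[
K=\Sigma^{-1},\qquad \ell(x)=K(x-\mu),\qquad \sigma^2=\max_s\Sigma_{ss}.
\]
A \textit{partition} divides $\R$ into $r$ intervals, called categories. Applying it to every coordinate of $X$ gives an $r^T$ table $\pi=(\pi_{\boldsymbol i})$. A partition is \textit{$\varepsilon$-fine} if each category has probability at most $\varepsilon$ under the law of $X_1$. Lower bounds need a restriction of this kind, since a table concentrated on one diagonal cell is symmetric.

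Permutations of the coordinates are denoted by $\tau$. The set $D(\boldsymbol i)$ consists of the permutations of the cell $\boldsymbol i$, and $q^S_{\boldsymbol i}$ is the average of a table $q$ over $D(\boldsymbol i)$. A \textit{quadratic} is a polynomial of degree at most two.

\subsection{Models and Divergence Measures}
Let $f$ be twice differentiable and strictly convex on $(0,\infty)$, and standardize $F=f'$ by $F(1)=0$ and $F'(1)=1$. For scores $u_1<\dots<u_r$, put $u_{\boldsymbol i}=(u_{i_1},\dots,u_{i_T})^\top$. A positive table $q$ satisfies the GS$[f]$ model if
\begin{equation}\label{model}
F(q_{\boldsymbol i}/q^S_{\boldsymbol i})=\alpha^\top u_{\boldsymbol i}+u_{\boldsymbol i}^\top Bu_{\boldsymbol i}+\gamma_{\boldsymbol i},
\end{equation}
where $B$ is symmetric and $\gamma$ is constant on each $D(\boldsymbol i)$. Here the scores are free to be chosen. The KL case $F=\log$ is denoted by GS. Its submodel with equally spaced scores is $\GS_0$, and its submodel with $B=0$ is LS.

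We also use a larger model, denoted by QS. For $T=2$ it is the quasi-symmetry model $\log q_{\boldsymbol i}=\lambda_1(i_1)+\lambda_2(i_2)+\gamma_{\boldsymbol i}$ of \citet{caussinus1965}. For $T\ge3$ it is the second-order quasi-symmetry model $\log q_{\boldsymbol i}=\sum_{s<t}\lambda_{st}(i_s,i_t)+\gamma_{\boldsymbol i}$ of \citet{bhapkar1990}. In both cases $\GS\subset\QS$.

The \textit{lack of fit} of a model M is
\[
\Lambda(\pi;\mathrm M)=\inf_{q\in\mathrm M}\KL(\pi\parallel q).
\]

\section{Approximation of Discretized Normal Distributions}\label{sec:rates}
\subsection{Categories of Equal Width}
Put $P(x)=\sum_s\ell_s(x)^4$ and
\[
C(\mu,\Sigma)=\frac{1}{2\cdot2880^2}\,\inf_{Q,S}\E\{P(X)-Q(X)-S(X)\}^2,
\]
where $Q$ ranges over quadratics and $S$ over square-integrable symmetric functions.

\begin{theorem}\label{thm:equal}
Suppose that the cut points have equal spacing $h$ and extend beyond $\pm5\sigma\sqrt{\log(1/h)}$. Then, as $h\to0$,
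\[
\Lambda(\pi;\GS_0)=C(\mu,\Sigma)h^8+o(h^8),\qquad
C(\mu,\Sigma)\le\frac1{691200}\sum_{s,t}K_{st}^4 .
\]
Moreover, $C(\mu,\Sigma)=0$ if and only if $X$ is exchangeable.
\end{theorem}

Grouping changes the log-density by a term of order $h^2$, which suggests a lack of fit of order $h^4$. For a normal law and equal widths, that term is itself quadratic, and the model absorbs it. It corresponds to Sheppard's replacement of $\Sigma$ by $\Sigma+h^2I/12$.

\subsection{Optimal Cut Points and Scores}
Free cut points and scores supply about $2r$ further parameters. To state how much they can help, we need the following condition.

\begin{definition}\label{def:generic}
For $T\ge3$, let
\[
a=(K_{12}K_{13},\,K_{12}K_{23},\,K_{13}K_{23}),\qquad
b_j=\sum_{s=1}^TK_{s1}K_{s2}K_{s3}K_{sj}\quad(j=1,2,3).
\]
We call $\Sigma$ \textit{generic} if the $K_{ss}$ are distinct, the $K_{st}$ with $s<t$ are distinct and nonzero, and
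\begin{equation}\label{det}
(a_1-a_2)(b_1-b_3)\ne(a_1-a_3)(b_1-b_2).
\end{equation}
\end{definition}

Each requirement excludes the zeros of a nonzero polynomial in $K$. For \eqref{det}, this follows from the example in Section \ref{sec:example}, extended block-diagonally if $T>3$. Hence almost every $\Sigma$ is generic.

\begin{theorem}\label{thm:optimal}
Consider either of the following cases.
\begin{enumerate}
\item[(a)] $T\ge3$, $\Sigma$ is generic and $\mu$ is arbitrary. Put $k=4$.
\item[(b)] $T=2$, the variances are equal, the means are unequal, and the correlation satisfies $\rho>-13/21$ and $\rho\ne0$. Put $k=6$.
\end{enumerate}
There are constants $\varepsilon_0,c,C>0$, depending only on $(\mu,\Sigma)$, with these properties.
\begin{enumerate}
\item[(i)] Every $\varepsilon_0$-fine partition with $r$ categories satisfies
\[
\Lambda(\pi;\GS)\ge\Lambda(\pi;\QS)\ge c\,(\log r)^k/r^{2k}.
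\]
\item[(ii)] For all large $r$, some $\varepsilon_0$-fine partition with $r$ categories satisfies
\[
\Lambda(\pi;\GS)\le C\,(\log r)^k/r^{2k}.
\]
This bound is achieved within $\GS_0$ in case (a) and within \textup{LS} in case (b).
\item[(iii)] If the cut points are the $j/r$ quantiles of a fixed positive continuous density on $\R$, then $\liminf_{r\to\infty}r^4\Lambda(\pi;\QS)>0$.
\end{enumerate}
\end{theorem}

In case (a), equal widths and integer scores are therefore optimal up to a constant. The order cannot be improved even by allowing arbitrary two-factor interactions, and equiprobable categories are much worse.

In case (b), equal widths with integer scores are not optimal. Take the average of the two means as the origin and the conditional standard deviation as the unit. The optimal order is attained by the cut points
\begin{equation}\label{design}
G(y)=y+\frac{1+\rho}{120}\,h^2y^3,
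\end{equation}
where $y$ runs over a grid of spacing $h\asymp\sqrt{\log r}/r$, together with scores that are cubic in the midpoints.

\begin{remark}
Some condition beyond non-exchangeability is necessary. Suppose that the coordinates are independent, have equal variances and have only two distinct means. Then LS holds exactly for every partition, with the log ratios of the two marginal distributions as scores.
\end{remark}

\section{Roles of \textit{f}-divergence and Normality}\label{sec:roles}
\subsection{Choice of the \textit{f}-function}
Only the values of $F$ on $(0,T!)$ enter \eqref{model}. For $T=2$, only the differences $F(1+y)-F(1-y)$ enter. The next theorem covers every $f$ that differs from the KL case in these quantities.

\begin{theorem}\label{thm:f}
Assume one of the following.
\begin{enumerate}
\item[(a)] $T\ge3$, $\Sigma$ is generic, and $F$ is not identically $\log$ on $(0,T!)$.
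\item[(b)] $T=2$, $X$ is not exchangeable, and $F(1+y)-F(1-y)$ is not identically $\log\{(1+y)/(1-y)\}$ on $(0,1)$.
\end{enumerate}
Then there are $\varepsilon_0,c>0$, depending on $(\mu,\Sigma,f)$, such that $\Lambda(\pi;\GS[f])\ge c$ for every $\varepsilon_0$-fine partition.
\end{theorem}

In particular, under these conditions the Pearsonian and Hellinger models have a bias that no refinement and no choice of scores can remove. Nor is another divergence suited to another elliptical family.

\begin{corollary}\label{cor:elliptical}
Let $T\ge3$, and consider the densities proportional to $g(x^\top\Sigma^{-1}x)$, where $g$ is positive and $C^4$ on $[0,\infty)$. Suppose that, for every $\Sigma$, we have $\Lambda(\pi;\GS[f])\to0$ along some sequence of $\varepsilon$-fine partitions with $\varepsilon\to0$. Then the family is normal and $F=\log$ on $(0,T!)$.
\end{corollary}

\subsection{Characterization of the Normal Distribution}
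The continuous analogue of GS contains every product of a normal density and a symmetric function, so it does not single out the normal law. The rate of approximation does.

\begin{theorem}\label{thm:normal}
Let $T\ge3$, and let $X$ have any positive $C^4$ density $p$. Consider a sequence of partitions with equal spacing $h\to0$ whose extreme cut points tend to $\pm\infty$. If $\Lambda(\pi;\GS_0)=o(h^4)$, then
\[
\log p(x)=\alpha^\top x+x^\top Bx+S(x)
\]
with $B$ a symmetric matrix and $S$ a symmetric function. If, in addition, the vectors $\one$, $(B_{ss})_{s\le T}$ and $B\one$ are linearly independent, then $p$ is normal.
\end{theorem}

The density determines $B$ up to a linear combination of $I$ and $\one\one^\top$. The last condition therefore depends only on $p$.

\subsection{Properties of Test Statistics}
For a sample of size $n$ with cell proportions $\hat\pi$, the likelihood ratio statistic is $G^2(\mathrm M)=2n\Lambda(\hat\pi;\mathrm M)$. The function $\sup_{q\in\mathrm M}\sum\pi_{\boldsymbol i}\log q_{\boldsymbol i}$ is finite and convex in $\pi$, hence continuous on positive tables. Thus, for a fixed partition,
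\[
G^2(\mathrm M)/(2n)\to\Lambda(\pi;\mathrm M)\quad\text{almost surely.}
\]
Whenever the lower bounds above apply, the model is eventually rejected although the latent law is exactly normal.

In the other direction, Pinsker's inequality shows that a test of level $\alpha_0$ throughout M rejects with probability at most $\alpha_0+\{n\Lambda(\pi;\mathrm M)/2\}^{1/2}$. With the partitions of Theorem \ref{thm:optimal}(ii), no valid test of GS has asymptotic power above its level when $n=o(r^{2k}/(\log r)^k)$.

\section{Numerical Illustration}\label{sec:example}
One setting of \citet{okahara2024} has unit variances and correlations $(\rho_{12},\rho_{13},\rho_{23})=(0.2,0.3,0.4)$. Then
\[
K=\frac1{75.8}\begin{pmatrix}84&-8&-22\\-8&91&-34\\-22&-34&96\end{pmatrix}.
\]
For the integer matrix, $a=(176,272,748)$ and $b=(-535936,-307312,5726752)$. The two sides of \eqref{det} are $601218048$ and $130772928$, so $\Sigma$ is generic. Theorem \ref{thm:equal} gives $C(\mu,\Sigma)<10^{-5}$ for every $\mu$.

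With $\mu=(0,-0.1,0.1)$, cut points $0,\pm0.6$ and $n=10{,}000$, those authors report rejection rates of $0.175$, $0.178$ and $0.434$ for the KL, Hellinger and Pearsonian models. Our theorems are asymptotic and do not predict these numbers. However, $2nC(\mu,\Sigma)h^8<0.004$ at $h=0.6$. This suggests that the excess rejections of the KL model come mainly from the two unbounded categories, which hold more than half of each margin.

\section{Conclusion}\label{sec:conclusion}
For generic normal laws in three or more dimensions, Gaussian symmetry approximates the discretized table at the optimal rate $(\log r)^4/r^8$. This accuracy is lost if the KL-divergence is replaced or if the cut points are quantiles of a fixed positive continuous density. In Agresti's bivariate setting with positive correlation, a cubic adjustment gives the optimal rate $(\log r)^6/r^{12}$.

The optimal constants, the rates for the remaining covariance matrices and explicit bounds for small $r$ are not determined here.

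\section*{Appendix A Notation Summary}
\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Definition\\
\midrule
$w_I,\ z_I,\ v_I$ & Width and midpoint of a category $I$, and $v_I=w_I^2/12$\\
$w(x),\ z(x),\ v(x)$ & The same quantities for the category containing $x$\\
$\boldsymbol i(x)$ & The cell containing $x\in\R^T$\\
$\delta(x),\ \bar\delta(x)$ & $\log(q_{\boldsymbol i(x)}/\pi_{\boldsymbol i(x)})$ for a fitted table $q$, and $\min\{|\delta(x)|,1\}$\\
$c,\ C$ & Positive constants that do not depend on the partition\\
\bottomrule
\end{tabular}
\end{center}
Statements ``in measure'' refer to Lebesgue measure on compact sets.

\section*{Appendix B Proofs}
Since $\KL(\pi\parallel q)=\E\{e^{\delta(X)}-1-\delta(X)\}\ge\E\bar\delta(X)^2/3$, we have
\begin{equation}\label{basic}
\int_{[-L,L]^T}\bar\delta(x)^2\,dx\le Ce^{CL^2}\KL(\pi\parallel q).
\end{equation}
For any other positive continuous density, the same holds with a constant depending on $L$.

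\begin{lemma}\label{lem:expand}
Consider a bounded cell with midpoint vector $z$ and widths $w_s$. Put $v_s=w_s^2/12$, $\ell=\ell(z)$ and $t=(1+|z|)\max_sw_s$. For small $t$,
\[
\log\pi_{\boldsymbol i}=\sum_s\log w_s+\log\varphi(z)+E_1+E_2+E_3+O(t^8).
\]
Here $E_j=O(t^{2j})$ is a polynomial in $(v,\ell)$, homogeneous of degree $j$ in $v$, and
\begin{align*}
E_1&=\tfrac12\sum_sv_s(\ell_s^2-K_{ss}),\\
E_2&=-\tfrac1{20}\sum_sv_s^2\ell_s^4+(\text{degree at most $2$ in }\ell),\\
E_3&=\tfrac1{105}\sum_sv_s^3\ell_s^6+(\text{degree at most $4$ in }\ell).
\end{align*}
\end{lemma}

\begin{proof}
With $U$ uniform on $[-1/2,1/2]^T$,
\[
\frac{\pi_{\boldsymbol i}}{\varphi(z)\prod_sw_s}
=\E\exp\Bigl(-\sum_s\ell_sw_sU_s-\tfrac12\sum_{s,s'}K_{ss'}w_sw_{s'}U_sU_{s'}\Bigr).
\]
The logarithm is analytic in the $2T$ variables $(\ell_sw_s,w_s)$, all of which are $O(t)$. It is even in each $w_s$ and unchanged by $\ell\mapsto-\ell$. Taylor's theorem gives the form of the expansion. The terms of top degree in $\ell$ come from
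\[
\log\E e^{yU_1}=y^2/24-y^4/2880+y^6/181440+O(y^8),
\]
and the remaining term of $E_1$ is the mean of the quadratic part of the exponent.
\end{proof}

\begin{lemma}\label{lem:upper}
Put $L_h=5\sigma\sqrt{\log(1/h)}$. Suppose that the categories meeting $[-L_h,L_h]$ have width at most $2h$, and that the score of the category containing $x$ is $O(1+|x|)$. Let $Q_h$ be quadratics with bounded coefficients. Suppose that, on the cells inside $[-L_h,L_h]^T$,
\[
\log\pi_{\boldsymbol i}=Q_h(u_{\boldsymbol i})+\gamma_{\boldsymbol i}+e_{\boldsymbol i},\qquad\max|e_{\boldsymbol i}|\to0,
\]
with $\gamma$ symmetric. Define $q$ by $q^S=\pi^S$ and $q_{\boldsymbol i}\propto\exp Q_h(u_{\boldsymbol i})$ on each symmetric set $D$. Then
\[
\KL(\pi\parallel q)=\{\tfrac12+o(1)\}\sum_D\pi(D)\operatorname{Var}_\pi(e\mid D)+o(h^{12}),
\]
where the sum is over the symmetric sets inside $[-L_h,L_h]^T$.
\end{lemma}

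\begin{proof}
The divergence is the $\pi$-average of the conditional divergences on the sets $D$. On an inner set this equals $\E_\pi(e\mid D)+\log\E_\pi\{\exp(-e)\mid D\}$, which is $\{\frac12+o(1)\}\operatorname{Var}_\pi(e\mid D)$ uniformly. On the other sets, bound the divergence by the cross-entropy and use $-\log\{q_{\boldsymbol i}/q(D)\}\le C(1+|u_{\boldsymbol i}|^2)$. Their total contribution is at most
\[
C\,\E\bigl[(1+|X|^2)\,;\ \max_s|X_s|\ge L_h-2h\bigr]=o(h^{12}).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:equal}}
The model is invariant under affine changes of the scores. We may therefore use the midpoints, continued with spacing $h$ to the two end categories. By Lemma \ref{lem:expand}, on the inner cells,
\[
\log\pi_{\boldsymbol i}=T\log h+Q^0_h(z)-h^4P(z)/2880+O\{h^6(1+|z|)^6\},
\]
where $Q_h^0$ is a quadratic with bounded coefficients. Take $Q_h=Q_h^0-h^4\tilde Q_h/2880$ with $\tilde Q_h\to Q$. Since $\pi_{\boldsymbol i(\tau x)}/\pi_{\boldsymbol i(x)}\to\varphi(\tau x)/\varphi(x)$, Lemma \ref{lem:upper} and dominated convergence give
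\begin{equation}\label{limit}
h^{-8}\KL(\pi\parallel q)\to\frac{\E\operatorname{Var}\{(P-Q)(X)\mid\text{order statistics of }X\}}{2\cdot2880^2}.
\end{equation}
The infimum of the right side over $Q$ is $C(\mu,\Sigma)$. This proves the upper bound.

Conversely, let $q\in\GS_0$ have divergence $O(h^8)$. Replacing $q^S$ by $\pi^S$ does not increase the divergence. Up to a symmetric quadratic, write the quadratic of $q$ as $Q_h^0-h^4\tilde Q_h/2880$, where $\tilde Q_h$ averages to zero over permutations. By \eqref{basic}, $\delta=O(h^4)$ in measure. Subtracting from $\delta$ its average over permutations shows that $\tilde Q_h(z(x))$ is bounded in measure. Its coefficients are then bounded, since otherwise normalization would produce a nonzero quadratic vanishing almost everywhere. Applying \eqref{limit} along subsequences proves the lower bound.

The vector $\ell(X)$ is centered normal with covariance $K$. Hence
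\[
\E\Bigl\{\sum_s(\ell_s^4-6K_{ss}\ell_s^2+3K_{ss}^2)\Bigr\}^2=24\sum_{s,t}K_{st}^4,
\]
which gives the bound on the constant.

If $X$ is exchangeable, then $P$ is symmetric and $C(\mu,\Sigma)=0$. Conversely, if $C(\mu,\Sigma)=0$, then $P-P\circ\tau$ is quadratic for every $\tau$. Thus $K\tau K^{-1}$ preserves the $4$-norm on $\R^T$, so it is a signed permutation matrix and is orthogonal. It follows that $\tau$ commutes with $K^2$, and hence with $K$. The cubic part $-4\sum_s(K\mu)_s(Kx)_s^3$ of $P$ is also symmetric. Therefore $K\mu$, and with it $\mu$, is a multiple of $\one$.
\qed

\subsection*{Proof of Theorem \ref{thm:optimal}}
Let $\tau_{12}$ exchange the first two coordinates, and put
\[
A(x)=\log\pi_{\boldsymbol i(x)}-\log\pi_{\boldsymbol i(\tau_{12}x)}.
\]
In case (b), a common affine change of both variables gives $K_{11}=K_{22}=1$, $K_{12}=-\rho$ and $K\mu=(\eta,-\eta)$ with $\eta\ne0$. Transposing a cell then amounts to changing the sign of $\eta$. For a cell with midpoints $(x,y)$, write $v_x,v_y$ for its values of $v$, and put $M=x-\rho y$ and $N=y-\rho x$. Lemma \ref{lem:expand} yields
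\begin{equation}\label{bivariate}
\begin{split}
\frac A{2\eta}={}&x-y-(v_xM-v_yN)+\tfrac15(v_x^2M^3-v_y^2N^3)+R_2\\
&-\tfrac2{35}(v_x^3M^5-v_y^3N^5)+R_3+O(t^8).
\end{split}
\end{equation}
Here $R_j$ is homogeneous of degree $j$ in $(v_x,v_y)$ and has degree at most $2j-3$ in $(x,y)$. We also have
\begin{equation}\label{cubic}
M^3-N^3=(1+\rho^3)(x^3-y^3)-5\rho g\,(x^2y-xy^2),\qquad g=\tfrac35(1+\rho).
\end{equation}

\paragraph{Upper bounds.}
Take a grid of $r-1$ points, centered at zero, with spacing $h=11\sigma\sqrt{\log r}/r$. In case (a), use this grid and apply Theorem \ref{thm:equal}.

In case (b), use its image under \eqref{design}. With $\bar v=h^2/12$, direct expansion gives
\[
v_x=\bar v+g\bar v^2x^2+O\{h^6(1+x^4)\}.
\]
By \eqref{cubic}, the terms in $x^2y-xy^2$ cancel in \eqref{bivariate}. Consequently
\[
A=2\eta\{U(x)-U(y)\}+O\{h^6(1+|x|+|y|)^C\},
\]
where $U(x)=\{1+O(h^2)\}x+O(h^4)x^3$ is a cubic polynomial, increasing over the range of the cut points. Use $U$ at the midpoints as scores, and $U$ at the extreme cut points for the end categories. Lemma \ref{lem:upper}, with $Q_h(u)=\eta(u_1-u_2)$, gives a divergence of $O(h^{12})$. Both partitions are eventually $\varepsilon$-fine for every fixed $\varepsilon$. This proves (ii).

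\paragraph{Step 1: the squared widths are nearly affine.}
Take any $m>\Lambda(\pi;\QS)$ and $q\in\QS$ with $\KL(\pi\parallel q)\le m$. Let $\Delta_s$ denote the difference between the values at $x_s$ and $x_s'$ in coordinate $s$. Write $\Delta v_s=v(x_s)-v(x_s')$, and define $\Delta z_s$ likewise. Put $\mathcal D=\Delta_1\Delta_2\Delta_3$ in case (a) and $\mathcal D=\Delta_1\Delta_2$ in case (b).

The operator $\mathcal D$ annihilates the analogue of $A$ for $q$. Hence
\begin{equation}\label{corners}
\min\{|\mathcal DA|,1\}\le\sum\bar\delta,
\end{equation}
where the sum runs over the corners of the box and their images under $\tau_{12}$. When all these cells are small, Lemma \ref{lem:expand} gives $\mathcal DA=O(t^2)$ and
\begin{equation}\label{first}
\mathcal DA=\kappa\,(\Delta v_1\Delta z_2-\Delta v_2\Delta z_1)+O(t^4).
\end{equation}
Here $t$ is the maximum over the corners, $\kappa=(a_1-a_2)\Delta z_3$ in case (a), and $\kappa=2\eta\rho$ in case (b). Note that $a_1-a_2=K_{12}(K_{13}-K_{23})\ne0$.

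Let $w_*$ be the largest width of a category meeting $[-1,1]$, and put $v_*=w_*^2/12$. These are small when the partition is fine. Let $x_1$ lie in a category $I$. Average over the other unprimed variables in $[1/2,1]$ and the primed variables in $[-1,-1/2]$, after dividing \eqref{first} by $\kappa\Delta z_2$. We obtain numbers $\beta_0,\beta_1=O(v_*)$, independent of $I$, such that
\begin{equation}\label{affine}
|v_I-\beta_0-\beta_1z_I|\le Ct_I^4+\zeta_I
\end{equation}
whenever $t_I=(w_I+w_*)(1+|z_I|)$ is below a small constant. Here $\zeta_I$ is a constant times the average of the right side of \eqref{corners}. For $L\ge1$, Jensen's inequality and \eqref{basic} give
\begin{equation}\label{zeta}
\sum w_I\zeta_I^2\le Ce^{CL^2}m,
\end{equation}
where the sum is over such categories meeting $[-L,L]$.

This already proves (iii). For quantiles of a density $p_0$, we have $r^2v\to1/(12p_0^2)$ locally uniformly. If $m=o(r^{-4})$ along a subsequence, \eqref{affine} and \eqref{zeta} make this limit affine on $\R$. A positive affine function is constant, which is impossible because $p_0$ is a density.

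\paragraph{Step 2: $\Lambda(\pi;\QS)\ge cv_*^k$ for sufficiently fine partitions.}
Otherwise there is a sequence of $\varepsilon$-fine partitions with $\varepsilon\to0$ and $m=o(v_*^k)$. Along a subsequence, $\beta_0/v_*$ and $\beta_1/v_*$ converge. By \eqref{affine} and \eqref{zeta}, $v/v_*$ converges in measure to an affine function on $\R$. The limit is nonnegative, hence constant. The widest central category has $\zeta_I\le C(m/w_*)^{1/2}=o(v_*)$, so \eqref{affine} shows that the constant is $1$.

For the rest of this step, all variables range over $[-1,1]$ and all error terms are understood in measure. In particular, $\delta=o(v_*^{k/2})$.

In case (a), $E_2=v_*^2\{-P/20+\text{a quadratic}+o(1)\}$. The derivative $\partial_1\partial_2\partial_3P$ is affine, with coefficient $24b_j$ on $x_j$ for $j\le3$. Put $\bar x_s=(x_s+x_s')/2$ and
\[
Y=v_*^{-2}\,(\Delta v_1/\Delta z_1-\Delta v_2/\Delta z_2).
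\]
Dividing $\mathcal DA=o(v_*^2)$ by $v_*^2\Delta z_1\Delta z_2\Delta z_3$ gives
\[
(a_1-a_2)Y-\tfrac65(b_1-b_2)(\bar x_1-\bar x_2)\to0.
\]
Repeat the argument with the transposition of coordinates $1$ and $3$, and rename $(x_3,x_3')$ as $(x_2,x_2')$. This gives
\[
(a_1-a_3)Y-\tfrac65(b_1-b_3)(\bar x_1-\bar x_2)\to0.
\]
Eliminating $Y$ contradicts \eqref{det}.

In case (b), put $\tilde v=v-gv_*^2z^2$. Equations \eqref{bivariate} and \eqref{cubic} give
\[
\Delta\tilde v_1\Delta z_2-\Delta\tilde v_2\Delta z_1=o(v_*^2).
\]
By Fubini's theorem, we can choose $x_1',x_2,x_2'$, with $|x_2-x_2'|\ge1$, so that this holds in measure in $x_1$. Hence
\[
v=d_0+d_1z+gv_*^2z^2+o(v_*^2).
\]
Since $v/v_*\to1$, we have $d_0\sim v_*$ and $d_1=o(v_*)$. Thus
\[
v_x^2=(d_0+d_1x)^2+2gv_*^3x^2+o(v_*^3),
\]
and $v_xv_y$ is likewise a quadratic in $(x,y)$ up to $o(v_*^3)$.

Apply to \eqref{bivariate} the divided difference of order three in the midpoint $x$ and order two in the midpoint $y$. Its coefficients are bounded in measure. It annihilates any function that is affine in one variable, whatever its dependence on the other. It therefore removes the QS structure, so the left side is $o(v_*^3)$. It also removes $x-y-(v_xM-v_yN)$ exactly.

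Up to $o(v_*^3)$, the remaining terms form a polynomial of degree at most five, from which the divided difference extracts the coefficient of $x^3y^2$. The terms $R_2$ and $R_3$ have degree at most three after substitution and do not contribute. Therefore
\begin{align*}
o(v_*^3)&=\tfrac15\rho^2(3+\rho)(d_1^2+2gv_*^3)-\tfrac47\rho^2(1+\rho)v_*^3\\
&=\tfrac15\rho^2(3+\rho)d_1^2+\tfrac2{175}\rho^2(1+\rho)(13+21\rho)v_*^3.
\end{align*}
This is impossible for $\rho>-13/21$ and $\rho\ne0$.

We have shown that $v_*\le Cm^{1/k}$. To prove (i), we may now assume that $m$ is small. Put $L=c_0\sqrt{\log(1/m)}$, with $c_0>0$ a sufficiently small constant.

\paragraph{Step 3: every category meeting $[-L,L]$ has width below $m^{1/200}$.}
Fix a large constant $L_0$, and then take $\varepsilon_0$ small. For categories meeting $[-L_0,L_0]$, \eqref{affine} and \eqref{zeta} give $v_I\le Cv_*+C(m/w_I)^{1/2}$, which proves the claim for them.

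Suppose that another category $I$, possibly unbounded, violates the claim. Assume that its left endpoint $\xi$ lies in $[L_0,L]$; the negative side is treated by reflection. Define
\[
\Psi_s(\theta)=\log\int_I\exp(\theta y-K_{ss}y^2/2)\,dy,\qquad s=1,2.
\]
Below, $\theta$ stays in a bounded interval determined by $(\mu,\Sigma)$. Choose $L_0$ so that $K_{ss}\xi-\theta\ge1$ there. Then $|\Psi_s'|\le CL$.

We first bound $\Psi_1'''$ from below, using a quantitative form of the sign-change argument for skewness \citep[see][]{macgillivray1981}. This derivative is the third central moment of the density
\[
\psi(y)\propto\exp(-\lambda y-K_{11}y^2/2),\qquad 0\le y<w_I,
\]
where $1\le\lambda=K_{11}\xi-\theta\le CL$. We have $1\le\psi(0)\le C\max(1/w_I,L)$. The mean $y_0$ satisfies $1/\{2\psi(0)\}\le y_0\le1/\lambda$, and so $\psi(y_0)\ge c$.

Put $H(y)=\psi(y_0+y)-\psi(y_0-y)$. Then $H(y)\le-cy$ for $0<y<y_0$, while $H(y)\ge0$ for $y>y_0$. Since $\int_0^\infty yH(y)\,dy=0$,
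\begin{equation}\label{skew}
\Psi_1'''(\theta)=\int_0^\infty y(y^2-y_0^2)H(y)\,dy\ge cy_0^5\ge c\,m^{1/40}.
\end{equation}

Now take $x_1\in I$ and all other variables in $[-1,1]$. Set
\[
\theta_s=(K\mu)_s-K_{12}x_2-\sum_{j\ge3}K_{sj}x_j,\qquad s=1,2.
\]
Integrating $\varphi$ first over $I$ and then over the small categories gives
\[
A(x)=\Psi_1(\theta_1)-\Psi_2(\theta_2)+J(x_2,\dots,x_T)+O(Lw_*),
\]
where $J$ does not depend on $I$. At $x_1'$, the same formula holds with $\Psi_s(\theta)$ replaced by $\theta x_1'$ plus a constant. Thus, up to $O(Lw_*)$,
\[
\mathcal DA=
\begin{cases}
\Delta_2\Delta_3\{\Psi_1(\theta_1)-\Psi_2(\theta_2)\}&\text{in case (a)},\\
\Delta_2\{\Psi_1(\rho x_2+\eta)-\Psi_1(\rho x_2-\eta)\}&\text{in case (b)}.
\end{cases}
\]

For the differenced coordinates $s\ge2$, take $x_s\in[0,1/4]$ and $x_s'=x_s-1/2$. Compare this box with a fixed small translate. In case (a), translate coordinates $2$ and $3$ so that $\theta_2$ is unchanged and $\theta_1$ is not. This is possible because $K_{12}\ne0$ and $K_{13}\ne K_{23}$. In case (b), translate coordinate $2$.

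The two values of $\mathcal DA$ differ by a third-order difference of $\Psi_1$ with fixed nonzero steps, up to $O(Lw_*)=O(Lm^{1/12})$. By \eqref{skew} and \eqref{corners}, the sum of $\bar\delta$ over the two boxes is at least $cm^{1/40}$. Average over $x_1\in I\cap[\xi,\xi+1]$ and over the other variables. By \eqref{basic}, the average is at most $Ce^{CL^2}m^{199/400}\le m^{1/4}$. This is a contradiction.

\paragraph{Step 4: counting the categories.}
By Step 3, \eqref{affine} applies to every category meeting $[-L,L]$, and $Ct_I^4\le(v_I+v_*)/2$. Hence
\[
v_I\le Cv_*+2\beta_1z_I+2\zeta_I.
\]
Average over $[-L,L]$. The average of $z(x)$ is at most $1$ in absolute value, and $\beta_1=O(v_*)$. By \eqref{zeta}, the average of $\zeta$ is at most $m^{1/4}$. The average of $v$ is therefore at most $Cm^{1/k}$. Jensen's inequality gives
\[
r\ge\int_{-L}^L\frac{dx}{w(x)}\ge c\sqrt{\log(1/m)}\;m^{-1/(2k)}.
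\]
If $m\le1/r$, this yields $m\ge c(\log r)^k/r^{2k}$. If $m>1/r$, the same bound is immediate. Letting $m$ decrease to $\Lambda(\pi;\QS)$ proves (i).
\qed

\subsection*{Proof of Theorem \ref{thm:f}}
Suppose that the conclusion fails. Then there are $\varepsilon$-fine partitions with $\varepsilon\to0$ and tables $q\in\GS[f]$ with $\KL(\pi\parallel q)\to0$. Along a subsequence, $\delta\to0$ almost everywhere. With $N=T!$, it follows that
\[
\frac{q_{\boldsymbol i(x)}}{q^S_{\boldsymbol i(x)}}\to R(x):=\frac{N\varphi(x)}{\sum_\tau\varphi(\tau x)}\quad\text{almost everywhere.}
\]
Whatever the scores, $\mathcal D$ annihilates the difference between the values of \eqref{model} at $\boldsymbol i(x)$ and $\boldsymbol i(\tau x)$. Passing to the limit and using continuity, we obtain
\begin{equation}\label{functional}
\mathcal D\{F(R(x))-F(R(\tau x))\}=0
\end{equation}
for every box and every $\tau$. For $T\ge3$, any three coordinates may be used in $\mathcal D$. This argument applies to any positive continuous density. Define
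\[
\chi(y)=F\Bigl(\frac N{1+e^{-y}}\Bigr)-F\Bigl(\frac N{1+e^{y}}\Bigr).
\]

In case (b), $\log\varphi(x_1,x_2)-\log\varphi(x_2,x_1)=Q(x_1)-Q(x_2)$ for a nonconstant quadratic $Q$. The range of $Q$ contains a half-line, so \eqref{functional} gives $\chi(y+y')=\chi(y)+\chi(y')$ for all real $y,y'$. As $\chi$ is continuous and $\chi'(0)=1$, we get $\chi(y)=y$. This contradicts the assumption on $F$.

In case (a), we use only the distinctness conditions of Definition \ref{def:generic}. Relabel the variables so that $K_{11}$ is the smallest diagonal entry and $K_{12}>\dots>K_{1T}$. For $y_1>0$, consider
\begin{equation}\label{ray}
x=(\lambda y_1,\ y_2/\lambda,\ y_3/\lambda,\ 1,\dots,T-3),\qquad\lambda\to\infty.
\end{equation}
Among the rearrangements of $x$, the terms of order $\lambda^2$ in $\log\varphi$ favor those with the large coordinate in position $1$. By the rearrangement inequality, the terms of order $\lambda$ then favor $x$ and $\tau_{23}x$. Thus $R$ tends to zero at every other rearrangement, while
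\[
\log\varphi(x)-\log\varphi(\tau_{23}x)\to(K_{13}-K_{12})\,y_1(y_2-y_3).
\]
By \eqref{functional}, the function $\chi\{(K_{13}-K_{12})y_1(y_2-y_3)\}$ has vanishing triple differences. Let one of the two values of $y_1$ tend to zero. We again obtain Cauchy's equation, so $\chi(y)=c_1y$ for some $c_1$.

Put $F_0=F-c_1\log$. Then $F_0(y)=F_0(N-y)$ on $(0,N)$, so the limit $F_0(0+)=F_0(N)$ exists. Since $\log R(x)-\log R(\tau x)$ is quadratic, \eqref{functional} also holds for $F_0$.

For $\tau\ne\tau'$, the quadratic $\log\varphi(\tau x)-\log\varphi(\tau'x)$ depends on every coordinate $x_j$. Indeed, because $T\ge3$, the two permutations send some pair $\{j,s\}$ to different pairs of positions, and the corresponding entries of $K$ differ.

Take a box with one corner at $x$ and increments $\lambda\xi_1,\lambda\xi_2,\lambda\xi_3$. For almost every $(x,\xi)$, at each of the seven other corners, all these quadratics are nonconstant polynomials in $\lambda$. As $\lambda\to\infty$, $R$ therefore tends to $0$ or $N$ at every rearrangement of those corners. Their contributions to \eqref{functional} for $F_0$ vanish in the limit. Hence $F_0(R(x))=F_0(R(\tau x))$ almost everywhere, and everywhere by continuity.

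Apply this identity to \eqref{ray}, with $\tau$ different from the identity and from $\tau_{23}$. Then $R(\tau x)\to0$, while the limit of $R(x)$ can be any point of $(0,N)$. Thus $F_0$ is constant on $(0,N)$. The standardization gives $F=\log$ there, a contradiction.
\qed

\subsection*{Proof of Corollary \ref{cor:elliptical}}
Apply \eqref{functional} with $\tau=\tau_{23}$ to the density proportional to $g(|x|^2+\theta x_1x_2)$, and differentiate at $\theta=0$. With $H=g'/g$, the function $H(|x|^2)x_1(x_2-x_3)$ has vanishing triple differences. Its derivative with respect to $x_2$ and $x_3$ is
\[
x_1(x_2-x_3)\{4x_2x_3H''(|x|^2)-2H'(|x|^2)\}.
\]
This must be independent of $x_1$, so it is zero. Setting $x_3=0$ gives $H'=0$. Hence the family is normal, and Theorem \ref{thm:f} with a generic $\Sigma$ identifies $F$.
\qed

\subsection*{Proof of Theorem \ref{thm:normal}}
Let $\nabla^2$ denote the Laplacian. Locally uniformly,
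\[
\log\pi_{\boldsymbol i}=T\log h+\log p(z)+\frac{h^2}{24}\frac{\nabla^2p}{p}(z)+O(h^4).
\]
Fix $\tau$, and put $H_0=\log p-(\log p)\circ\tau$ and $H_1=\nabla^2p/p-(\nabla^2p/p)\circ\tau$. By hypothesis there are fitted tables with $\delta=o(h^2)$ in measure. Hence, for some quadratics $Q_h$,
\[
H_0(z)+h^2H_1(z)/24=Q_h(z)+o(h^2)\quad\text{in measure.}
\]
As in the proof of Theorem \ref{thm:equal}, a limit in measure of quadratics evaluated at $z(x)$ is a quadratic. Applying this to $Q_h$ shows that $H_0$ is quadratic. Applying it to $(Q_h-H_0)/h^2$ shows that $H_1$ is quadratic.

Averaging $H_0$ over $\tau$ gives $\log p=Q+S$, with $Q(x)=\alpha^\top x+x^\top Bx$ and $S$ symmetric. Now
\[
\nabla^2p/p=\nabla^2S+|\nabla S|^2+2\nabla Q\cdot\nabla S+\text{a quadratic},
\]
and the first two terms are symmetric. Hence $\nabla(Q-Q\circ\tau)\cdot\nabla S$ is quadratic for every $\tau$.

Let $\mathfrak g$ be the set of affine vector fields that send $S$ to a quadratic. Affine fields preserve quadratics, so $\mathfrak g$ is a Lie algebra. Its linear parts include the span $W$ of the matrices $B-\tau^\top B\tau$.

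Under permutations, the space of symmetric matrices splits into three isotypic components:
\begin{itemize}
\item the span of $I$ and $\one\one^\top$;
\item the matrices $\operatorname{diag}(d)+d'\one^\top+\one d'^\top$ with $d,d'\perp\one$;
\item the matrices with zero diagonal and zero row sums.
\end{itemize}
The space $W$ contains the second component of $B$. For that component, $d+2d'$ and $d+Td'$ are the centered versions of $(B_{ss})$ and $B\one$. By assumption, $d$ and $d'$ are linearly independent. The permutations span all linear maps of $\one^\perp$, because this representation is absolutely irreducible. Therefore $W$ contains the whole second component.

In particular, $W$ contains all traceless diagonal matrices and, for each $s\ne t$, a matrix with nonzero $(s,t)$ entry. Brackets with the diagonal matrices separate the off-diagonal entries, since their weights are distinct and nonzero. Hence the linear parts of $\mathfrak g$ include $\mathfrak{sl}(T,\R)$.

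The constant fields in $\mathfrak g$ form an $\mathfrak{sl}(T,\R)$-invariant subspace, which is $\R^T$ or $\{0\}$. In the first case, $x_t\partial_s\in\mathfrak g$ for all $s\ne t$. In the second case, the constant part of a field is determined by its linear part and defines a $1$-cocycle on $\mathfrak{sl}(T,\R)$. Whitehead's first lemma states that every $1$-cocycle of a semisimple Lie algebra in characteristic zero, with values in a finite-dimensional module, is a coboundary \citep[Chapter III]{jacobson1962}. After a shift of the origin, we again have $x_t\partial_s\in\mathfrak g$ for all $s\ne t$.

Thus $x_t\partial_sS$ is a quadratic that vanishes at $x_t=0$, and so $\partial_sS$ is affine for every $s$. Hence $\log p$ is quadratic, and $p$ is normal because it is integrable.
\qed

\end{document}
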